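# Entry, Exit, and Technological Progress in Oligopoly with Rounds of Exit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbring, Campbell, and Yang (2026) show that a duopoly with entry, exit, and firm-specific technological progress has an essentially unique *natural* equilibrium, a symmetric equilibrium in which no firm exits and leaves a worse rival behind. They leave the case of more firms open. We show that their timing can leave three firms with no natural equilibrium. We then solve the game for any finite number of firms under a timing that lets firms reconsider survival after a rival leaves. Suppose that technologies never regress, their transitions have monotone likelihood ratios, better firms earn weakly more than worse firms in the same market, and cost shocks are continuously distributed. Then a natural Markov-perfect equilibrium exists, and finitely many contraction mappings compute it. If entry is costly and outlasting a rival brings a positive windfall, however small, it is essentially the only natural subgame-perfect equilibrium. With two firms and no windfall, the computation reproduces their duopoly outcome. We also prove their conjecture on vanishing entry costs.

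## 1 Introduction

This paper studies entry and exit by any finite number of firms whose technologies improve at random. Firms may overtake one another, and market conditions may rise and fall. We ask when such an industry has a single equilibrium prediction that can be computed reliably.

Abbring, Campbell, and Yang (2026, henceforth ACY) answer this question for two firms. Following Cabral (1993), they select natural equilibria. They prove essential uniqueness and compute the equilibrium with a sequence of contractions, which they call Fake Backward Induction (FBI). Their argument uses the fact that a rival lowers a firm's value. They point out that this fails with three firms, because one strong rival can deter two weak entrants, and they leave the difficulty open.

We first note that the difficulty goes beyond their proof. With three firms and a single simultaneous survival decision in each period, a natural equilibrium need not exist (Theorem 4).

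We therefore let exit proceed in *rounds*. Leaving is final, but a firm that stays may reconsider whenever a rival leaves. Continuation costs fall due once a round passes without an exit. Staying through a round in which a rival leaves brings a windfall $\eta\ge0$. We maintain that technologies never regress and that cost shocks are continuously distributed, and we obtain three results for any finite number of firms and types.

1. FBI computes a natural Markov-perfect equilibrium, provided that better firms earn weakly more than worse firms in the same market and technology transitions have monotone likelihood ratios (Theorem 1).
2. If $\eta$ and entry costs are positive, every natural subgame-perfect equilibrium agrees almost surely with the computed strategy (Theorem 2). The Markov property is thus a conclusion.
3. The computed solution is continuous in $\eta$ and in entry costs (Theorem 3). For two firms and $\eta=0$, it gives ACY's outcome. This proves their conjecture that their equilibrium with free entry is the limit of those with small entry costs.

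Nothing restricts how rivals affect a firm's profits, so spillovers and network effects are allowed. Firms may be arbitrarily patient, and entrants may choose technologies better than those of incumbents.

Rounds help because they remove the need to compare values *across* market structures. A firm that can still leave after seeing an exit values that event at no less than zero. This makes the indifference condition of identical firms monotone, whatever their continuation values. Existence then requires only that the better of two firms *in the same market* be worth more, and monotone likelihood ratios deliver this. Theorem 5 shows that this condition cannot be weakened if existence is to hold for all admissible payoffs.

In the framework of Ericson and Pakes (1995), equilibria exist under conditions given by Doraszelski and Satterthwaite (2010), but there can be many (Besanko et al., 2010). Iskhakov, Rust, and Schjerning (2016) enumerate the equilibria of directional games. Abbring and Campbell (2010) and Abbring, Campbell, Tilly, and Yang (2018) prove uniqueness for any number of identical firms. Aguirregabiria, Collard-Wexler, and Ryan (2021, Section 2.2.4) identify firm heterogeneity as an obstacle to extending that approach. Blevins and Jeong (2026) obtain uniqueness in continuous-time games when discounting is heavy enough, and under a weaker condition for a particular duopoly.

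The closest earlier work on many heterogeneous firms is a working paper by Abbring, Campbell, and Yang (2010). We take from it the idea of solving contractions in a lexicographic order of market structures. It offers an ex post check for uniqueness and asserts that a natural equilibrium exists in its many-firm game. Theorem 4 rules out such an existence result for the direct three-firm version of ACY's game.

We borrow three other ideas. That mixing firms earn zero drives both ACY and Abbring et al. (2018). Immediate responses to rivals' moves appear in Simon and Stinchcombe (1989), Murto and Välimäki (2011), and Abbring and Yu (2026). The interchange argument in Lemma 6 belongs to the theory of total positivity (Hollander, Proschan, and Sethuraman, 1977).

Section 2 describes the game. Section 3 works through three firms and two types. Section 4 gives the algorithm and proves the main theorems. Section 5 presents the counterexamples, and Section 6 concludes. The lemmas are proved in the Appendix.

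## 2 The Oligopoly Game

Time is discrete, and firms discount with $\beta\in[0,1)$. At most $\check n<\infty$ firms are active. Each has a type in $\mathbb K=\{1,\dots,\check k\}$.

A *market structure* $m=(m_1,\dots,m_{\check k})$ counts the active firms of each type, and $|m|$ is their total number. We write $k\in m$ if $m_k\ge1$, and $e_k$ for the structure with a single type $k$ firm. In examples we list the firms' types, as in $\langle2,1,1\rangle$. The firms with the lowest type in $m$ are its *laggards*, and the others are its *leaders*. If all firms have the same type, all are laggards.

The exogenous state is $Y_t$. Firms observe all past states and actions, and they may randomize privately. Each period has four stages.

1. Surviving firms draw new types from the transition matrix $\Pi$, independently of each other and of the exogenous state. The exogenous state $y$ is realized.
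2. A type $k$ firm in market $m$ earns $\pi(k,m,y)\in[0,\check\pi]$, where $\check\pi<\infty$.
3. Short-lived potential entrants move one at a time. One that faces $m$, with $|m|<\check n$, chooses $k\in\{0\}\cup\mathbb K$ and pays $\varphi(k,m,y)\in[0,\infty]$. The choice $k=0$ means staying out. It costs and yields nothing, and it ends the stage. Any other choice adds a type $k$ firm. An infinite cost makes a type unavailable.
4. Survival is decided in rounds. In each round, all active firms simultaneously choose to stay or leave. A firm that leaves gets nothing further. If some firm leaves, each remaining firm receives $\eta\ge0$, and a new round begins. If nobody leaves, each firm pays $\kappa(y)\in[0,\infty)$ and moves to the next period.

The windfall $\eta$ could be the gain from serving a departing rival's current customers. It may be arbitrarily small. All primitives and strategies are measurable.

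Our first two assumptions are used only for existence.

**Assumption 1 (Ranked Profits).** If $h>l$ are both in $m$, then $\pi(h,m,y)\ge\pi(l,m,y)$ for all $y$.

**Assumption 2 (Monotone Likelihood Ratios).** If $h>l$ and $i>j$, then $\Pi_{hi}\Pi_{lj}\ge\Pi_{hj}\Pi_{li}$.

Assumption 1 compares two firms in one market. It is weaker than ACY's monotonicity of profits. Assumption 2 is stronger than their first-order stochastic dominance condition. It holds whenever firms either stay in place or advance by one type, as in their application, because its right-hand side is then zero.

The remaining assumptions adapt those of ACY.

**Assumption 3 (No Technology Regress).** $\Pi_{kj}=0$ whenever $j<k$.

**Assumption 4 (Conditional Independence).** $Y_t=(C_t,Z_t)$, where $\{C_t\}$ is a finite Markov chain and $\{Z_t\}$ is an i.i.d. sequence independent of it.

**Assumption 5 (Continuously Distributed Shocks).** For each $c$, $\kappa(c,Z)$ has no atom. In addition, one of the following holds.

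(a) Only type 1 is available to entrants, and $\kappa(c,Z)+\varphi(1,m,(c,Z))$ has no atom at a finite value, for all $c$ and $m$.

(b) For all $c$, $m$, distinct $j,k\in\{0\}\cup\mathbb K$, and Borel functions $g$, there is probability zero that $\varphi(j,m,(c,Z))$ and $\varphi(k,m,(c,Z))$ are finite and differ by $g(\kappa(c,Z))$.

Case (a) is ACY's setting. Case (b) holds, for example, if entry costs have a joint density given $\kappa$.

A Markov strategy specifies an entry choice for each $(m,y)$ and a probability of staying for each $(k,m,y)$. In the latter, $m$ is the market structure at the start of the round.

**Definition 1.** A subgame-perfect equilibrium is *natural* if, in every round after every history,

(i) firms of the same type stay with the same probability, and

(ii) whenever a firm stays with positive probability, all firms of higher type stay for sure.

It is a *natural Markov-perfect equilibrium* if, in addition, all firms use the same Markov strategy.

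A firm's *post-survival value* is its expected discounted payoff just after it pays $\kappa$. Its value *in a round* is measured at the start of that round and excludes windfalls already received. A firm can always leave, and it collects at most $\check n-1$ windfalls per period. Every equilibrium post-survival value therefore lies in $[0,\check v]$, where

$$\check v=\frac{\beta\,(\check\pi+(\check n-1)\eta)}{1-\beta}.$$

Throughout, $[x]^+=\max\{0,x\}$, and primes denote next period's values.

## 3 Fake Backward Induction with Three Firms and Two Types

We begin with the play of a single round, which is the same in a game of any size.

Let market $m$ have $n$ laggards of type $l$, and write $\kappa=\kappa(y)$. Suppose that a laggard's post-survival value is $f_j$ if the period ends with market $m-je_l$, for $0\le j<n$. Define

$$P(x)=\sum_{j=1}^{n-1}\binom{n-1}{j}\bigl(\eta+[f_j-\kappa]^+\bigr)x^j. \tag{1}$$

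Its coefficients are nonnegative. Hence $P$ either vanishes identically or increases strictly from $0$ to $\infty$ on $[0,\infty)$. We may therefore define

$$a=\begin{cases}1&\text{if } f_0\ge\kappa,\\ 1/(1+x^*)&\text{if } f_0<\kappa\text{ and }x^*>0\text{ solves }P(x^*)=\kappa-f_0,\\ 0&\text{if } f_0<\kappa\text{ and }P\equiv0.\end{cases} \tag{2}$$

**Lemma 1.** *Let $\eta>0$. In any round of any natural subgame-perfect equilibrium:*

*(a) Every leader stays.*

*(b) Each laggard's value is $[V-\kappa]^+$, where $V$ is its post-survival value if nobody leaves in this round. If $V>\kappa$, the laggard stays.*

*(c) If the laggards' post-survival values are $f_0,\dots,f_{n-1}$ as above and $f_0\ne\kappa$, they stay with the probability $a$ in (2).*

The lemma needs no ordering of $f_0,\dots,f_{n-1}$. It takes the place of ACY's comparisons between monopoly and duopoly values.

Now let $\check n=3$ and $\check k=2$, and let entrants have type 1. The post-survival values $v_S(k,m,c)$ of a natural Markov-perfect equilibrium can be found in nine steps.

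| Step | Firm's type | Market structures |
|---|---|---|
| 1 | 2 | $\langle2,2,2\rangle$ |
| 2 | 1 | $\langle2,2,1\rangle$ |
| 3 | 2 | $\langle2,2\rangle$, $\langle2,2,1\rangle$ |
| 4 | 1 | $\langle2,1,1\rangle$ |
| 5 | 1 | $\langle2,1\rangle$ |
| 6 | 2 | $\langle2\rangle$, $\langle2,1\rangle$, $\langle2,1,1\rangle$ |
| 7 | 1 | $\langle1,1,1\rangle$ |
| 8 | 1 | $\langle1,1\rangle$ |
| 9 | 1 | $\langle1\rangle$ |

**Step 1.** In $m=\langle2,2,2\rangle$, types cannot change and nobody can enter. Lemma 1(b) gives

$$v_S(2,m,c)=\beta\,\mathbb E\bigl[\pi(2,m,Y')+[v_S(2,m,C')-\kappa(Y')]^+\bigm|C=c\bigr].$$

The right-hand side is a contraction.

**Steps 2 and 3.** The laggard in $\langle2,2,1\rangle$ either keeps its position or advances into Step 1. Its value solves a similar equation. This determines entry into $\langle2,2\rangle$ and exit from $\langle2,2,1\rangle$. A type 2 firm then faces a stopping problem in which a third firm comes and goes by known rules.

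**Steps 4 through 6.** We next find the laggards' values in $\langle2,1,1\rangle$ and $\langle2,1\rangle$. When two laggards cannot both profit, each stays with probability

$$\frac{b}{b+\kappa-v_S(1,\langle2,1,1\rangle,c)},\qquad\text{where } b=\eta+[v_S(1,\langle2,1\rangle,c)-\kappa]^+.$$

The type 2 firm again faces known rules.

**Steps 7 through 9.** The markets with only type 1 firms follow, from largest to smallest.

These steps leave one candidate for the equilibrium values. They do not show that leaders are willing to stay, as Lemma 1(a) requires. The next section supplies that argument.

## 4 Equilibrium Construction and Uniqueness

### 4.1 The Algorithm

An *array* $f$ assigns a real number $f(k,m,c)$ to each state with $k\in m$. We treat it as a guess at the post-survival values and construct the play that it implies.

Fix $y=(c,z)$ and a market $m$ with $n$ laggards of type $l$. Compute $a$ from (1) and (2) with $f_j=f(l,m-je_l,c)$. The survival rule $\alpha_S^f(k,m,y)$ equals $a$ for laggards and $1$ for leaders. Define the values in a round by induction on $|m|$:

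$$W^f(l,m,y)=[f(l,m,c)-\kappa(y)]^+, \tag{3}$$

and, for leaders of type $h>l$,

$$W^f(h,m,y)=a^n\bigl(f(h,m,c)-\kappa(y)\bigr)+\sum_{j=1}^{n}\binom nj a^{n-j}(1-a)^j\bigl(\eta+W^f(h,m-je_l,y)\bigr). \tag{4}$$

Next, define the entry rule $\alpha_E^f(m,y)$ and the post-entry market $\mu^f(m,y)$ by downward induction on $|m|$. If $|m|=\check n$, set $\mu^f(m,y)=m$. Otherwise, let $\alpha_E^f(m,y)$ be the smallest maximizer of the entrant's payoff. That payoff is zero for $k=0$ and

$$W^f\bigl(k,\mu^f(m+e_k,y),y\bigr)-\varphi(k,m,y) \tag{5}$$

for $k\in\mathbb K$. Set $\mu^f(m,y)=m$ if the choice is $0$, and $\mu^f(m,y)=\mu^f(m+e_k,y)$ if it is $k\geq1$.

Finally, let $K'$ and $M'$ be the firm's type and the market structure after next period's technology draws. Define

$$T(f)(k,m,c)=\beta\,\mathbb E\Bigl[\pi(K',M',Y')+W^f\bigl(K',\mu^f(M',Y'),Y'\bigr)\Bigm|k,m,c\Bigr]. \tag{6}$$

We solve $f=T(f)$ in blocks. The *head* of a type $k$ firm in market $m$ is

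$$H_k(m)=(0,\dots,0,m_k,\dots,m_{\check k}).$$

It consists of the firm and its rivals of equal or higher type. For each nonempty market structure $u$, *block* $u$ is the set of states $(k,m,c)$ with $H_k(m)=u$. These blocks partition the states. Let $\|\cdot\|_u$ be the maximum norm on block $u$.

Write $p\succ q$ if $p$ has more firms than $q$ at the highest type at which they differ. This is a total order.

**Lemma 2.** *Let Assumption 3 hold, and let $\ge$ compare market structures componentwise.*

*(a) If $l<k$ are both in $p$, then $H_l(p)\succ H_k(p)$.*

*(b) If $p\ge m+e_j$, then $H_j(p)\succ m$.*

*(c) Suppose that technology draws carry a type $k$ firm in $m$ to type $k'$ in $m'$. Then $m'\succeq H_k(m)$, and $H_{k'}(p)\succeq H_k(m)$ for every $p\ge m'$.*

So the weaker rivals and entrants whose behavior a firm must forecast all have higher heads than its own.

**Lemma 3.** *For each array $f$, $W^f$ is bounded in $y$, so $T$ is well defined. Under Assumptions 3 and 4, if $f$ and $g$ agree on all blocks $u'\succ u$, then*

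$$\|T(f)-T(g)\|_u\le\beta\|f-g\|_u. \tag{7}$$

**Algorithm 1 (Equilibrium Calculation).**

1. Start from $f=0$ and visit the blocks in decreasing order. At block $u$, replace $f$ with $T(f)$ on that block only, and iterate to the limit. Call the final array $w_S$.
2. Set $w_E=W^{w_S}$, $\alpha_S=\alpha_S^{w_S}$, and $\alpha_E=\alpha_E^{w_S}$.

By (7), the iteration on each block is a contraction with modulus $\beta$ and does not depend on the blocks still to be visited. Hence $w_S$ is the unique fixed point of $T$. There are $\binom{\check n+\check k}{\check k}-1$ blocks, and each is visited once.

### 4.2 Existence

Call $y=(c,z)$ *regular* for $f$ if $\kappa(y)$ differs from every $f(k,m,c)$ and, in addition:

- under Assumption 5(a), $\kappa(y)+\varphi(1,m,y)\ne f(1,p,c)$ for all $m$ and $p$;
- under Assumption 5(b), no entrant gets the same finite payoff from two different choices.

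**Lemma 4.** *Let Assumptions 4 and 5 hold.*

*(a) For each $f$ and $c$, $(c,Z)$ is almost surely regular. If entry costs are strictly positive, each entrant has a unique best choice at every regular $y$.*

*(b) Let $f_r\to f$, $\eta_r\to\eta$, and $\varphi_r\to\varphi$ pointwise. At each $y$ that is regular for $f$, the rules and round values built from $(f_r,\eta_r,\varphi_r)$ converge to those built from $(f,\eta,\varphi)$. The corresponding operators satisfy $T_r(f_r)\to T(f)$.*

It follows that ordinary iteration on all blocks at once also converges.

**Lemma 5.** *Under Assumptions 3–5, $T^r(f)\to w_S$ for every array $f$.*

Call $f$ *ranked* if $f\ge0$ and $f(h,m,c)\ge f(k,m,c)$ whenever $h>k$ are both in $m$.

**Lemma 6.** *If $f$ is ranked, then $W^f\ge0$, and $W^f(h,m,y)\ge W^f(k,m,y)$ whenever $h>k$ are both in $m$. Under Assumptions 1, 2, and 4, $T(f)$ is also ranked.*

**Theorem 1 (Computation and Existence).** *Let Assumptions 1–5 hold. For all $\check n$, $\check k$, and $\eta\ge0$, Algorithm 1 returns a natural Markov-perfect equilibrium $(\alpha_E,\alpha_S)$ and its values $(w_E,w_S)$.*

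*Proof.* The zero array is ranked, and limits of ranked arrays are ranked. Lemmas 5 and 6 therefore show that $w_S$ is ranked and that $w_E\ge0$. The strategy satisfies (i) and (ii) of Definition 1 by construction.

Suppose that all rivals follow the strategy and that a firm evaluates later nodes with $w_E$ and $w_S$. An entrant's choice is optimal by (5). A leader that stays gets $w_E\ge0$ by (4), so staying is optimal. In the notation of (1), a laggard that stays gets

$$a^{n-1}(f_0-\kappa)+\sum_{j=1}^{n-1}\binom{n-1}{j}a^{n-1-j}(1-a)^j\bigl(\eta+[f_j-\kappa]^+\bigr). \tag{8}$$

In the three cases of (2), this is respectively $f_0-\kappa\ge0$, zero, and nonpositive. The prescribed probability is therefore optimal and yields (3). Since $w_S=T(w_S)$, these values are consistent from one period to the next.

It remains to exclude deviations at infinitely many nodes. Truncate any subgame after $r$ periods and pay each survivor its $w_S$. Each period has a bounded number of moves. By backward induction, no deviation earns more than the computed value in the truncated game, and the computed strategy earns exactly that value.

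The terminal payment is bounded, so its discounted value vanishes as $r\to\infty$. Expected discounted receipts converge because receipts per period are bounded. Expected discounted costs converge, possibly to infinity, by monotone convergence. Both comparisons therefore hold in the infinite game. ∎

### 4.3 Essential Uniqueness

**Theorem 2 (Essential Uniqueness).** *Let Assumptions 3–5 hold, let $\eta>0$, and let $\varphi(k,m,y)>0$ for all $k\in\mathbb K$, $m$, and $y$. In any natural subgame-perfect equilibrium, the post-survival value of a firm in state $(k,m,c)$ equals $w_S(k,m,c)$ after every history. For each $c$ and almost every $z$, play follows $(\alpha_E,\alpha_S)$ after every history with current exogenous state $(c,z)$.*

*Proof.* Fix such an equilibrium. Let $d_u$ be the supremum of the distance between a firm's post-survival value and $w_S$, over all histories and all firms whose state lies in block $u$. It is finite because equilibrium values lie in $[0,\check v]$. Suppose that $d_{u'}=0$ for all $u'\succ u$. We show that $d_u=0$. Fix a $y$ that is regular for $w_S$.

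*Survival.* Consider a round with market $p$, after any history, and a type $k$ firm with $H_k(p)\succeq u$. We claim that its value $V_E$ in the round satisfies

$$|V_E-w_E(k,p,y)|\le d_u\,\mathbf 1\{H_k(p)=u\}. \tag{9}$$

We use induction on $|p|$. For a laggard, (9) follows from Lemma 1(b) and (3).

For a leader, let the $n$ laggards have type $l$. By Lemma 2(a), their heads in $p-je_l$, for $0\le j<n$, lie strictly above $u$. Their post-survival values in those markets therefore equal $w_S$. By Lemma 1(a) and (c), the round is played according to $\alpha_S$.

So $V_E$ is the average in (4), with equilibrium values in place of computed ones. The leader's head equals $H_k(p)$ in every term. The definition of $d_u$ and the hypothesis on higher blocks bound the error in the first term. The induction on $|p|$ bounds the errors in the others. This proves (9).

*Entry.* Let an entry stage begin with $m'\succeq u$. An entrant that chooses type $j$ reaches the first round in some market $p\ge m'+e_j$. Lemma 2(b) gives $H_j(p)\succ u$, so its value is exactly $w_E(j,p,y)$ by (9). Best choices are unique by Lemma 4(a). Backward induction along the queue of entrants shows that entry follows $\alpha_E$.

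*The next period.* Take a firm at a post-survival node in block $u$. Almost surely, $Y'$ is regular. By Lemma 2(c), $M'\succeq u$, so entry produces $\mu^{w_S}(M',Y')$. By the same lemma, the firm's head after entry is at least $u$, so (9) applies. Comparing its value with (6) gives $d_u\le\beta d_u$. Hence $d_u=0$.

Induction over the blocks proves the claim about values. Lemma 1 and the entry argument then give the claim about play at every regular $y$. ∎

When both theorems apply, natural equilibria exist, and they all induce the same law of industry dynamics from any post-survival state.

Two extensions need no new argument. First, $\Pi$ may depend on the post-survival state $(m,c)$, as it would with knowledge spillovers, if each $\Pi(m,c)$ satisfies Assumptions 2 and 3. The proofs use only one such matrix at a time.

Second, existence does not require Assumption 3. By Lemmas 4 and 6 and the bound $W^f\le\check v+(\check n-1)\eta$, $T$ maps the compact convex set of ranked arrays bounded by $\check v$ continuously into itself. Brouwer's theorem gives a ranked fixed point, and the verification in Theorem 1 applies to it. We claim neither uniqueness nor an algorithm in that case.

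### 4.4 Vanishing Windfalls and Entry Costs

Theorem 2 excludes $\eta=0$ and free entry. In these cases, the algorithm returns the limit of the solutions to nearby games.

**Theorem 3 (Continuity).** *Let Assumptions 3–5 hold. Let $\eta_r\to\eta$ and $\varphi_r\to\varphi$ pointwise, with the other primitives fixed. Then the arrays $w_S^r$ computed by Algorithm 1 converge to $w_S$. For each $c$, the computed rules converge for almost every $z$.*

*Proof.* Suppose that $w_S^r\to w_S$ on all blocks above $u$. Let $g_r$ equal $w_S^r$ on those blocks and $w_S$ elsewhere, so that $g_r\to w_S$. Applying (7) to $T_r$ gives

$$\|w_S^r-w_S\|_u\le\beta\|w_S^r-w_S\|_u+\|T_r(g_r)-T(w_S)\|_u.$$

The last term vanishes by Lemma 4(b). Induction over the blocks gives $w_S^r\to w_S$. Lemma 4(b) then gives convergence of the rules. ∎

**Corollary 1 (Duopoly).** *Take primitives that satisfy ACY's Assumptions 1–7, with $\check n=2$ and $\eta=0$.*

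*(a) Algorithm 1 yields the same post-survival values as ACY's algorithm and the same law for the market structures at the ends of periods.*

*(b) As strictly positive entry costs satisfying their assumptions tend pointwise to zero, their equilibrium values and strategies converge almost surely to those that their algorithm computes at zero entry costs.*

*Proof.* Their assumptions imply our Assumptions 3, 4, and 5(a). Their Theorem 1 states that their algorithm returns a natural equilibrium of their game together with its values. Let $f$ be its post-survival values, and ignore the null event that $\kappa$ equals an entry of $f$.

Their algorithm gives every laggard the value (3). Consider the leader in $m=\langle h,l\rangle$. If $f(l,m,c)>\kappa$, the laggard stays, so the leader stays by naturality and gets $f(h,m,c)-\kappa$. Otherwise the laggard leaves, and the leader gets $[f(h,\langle h\rangle,c)-\kappa]^+$. Both cases agree with (4).

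Their entrants enter exactly when (5) is positive. Thus $f=T(f)$, and so $f=w_S$.

For two identical firms with $f_0<\kappa<f_1$, (2) gives $a=(f_1-\kappa)/(f_1-f_0)$. This is their mixing probability, and a lone survivor stays in the next round. In all other cases, both algorithms deterministically leave the same survivors. This proves (a).

For (b), Theorem 3 gives convergence of the values and entry rules. Their survival rules are functions of $(f,\kappa)$ that are continuous wherever $\kappa$ differs from all entries of $f$. Hence they too converge almost surely. ∎

Part (b) is the conjecture at the end of ACY's Section 4.

## 5 The Roles of Rounds and Likelihood Ratios

Call profits *monotone* if they weakly rise with a firm's own type and weakly fall when a rival is added or improved. Call entry costs monotone if they weakly rise when an incumbent is added or improved. These are the many-firm versions of ACY's conditions.

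Two of the examples use a *clock*. The persistent state moves deterministically through $0,1,2,\dots$ until it reaches an absorbing last state. We fix $\beta\in(0,1)$ and report profits and costs in state $c$ after multiplying them by $\beta^c$, so that they can be added across states.

### 5.1 A Single Round

The *one-round game* replaces stage 4 with ACY's single simultaneous decision. Every firm that stays pays $\kappa$, and there is no windfall.

**Theorem 4 (Nonexistence with One Round).** *There is a one-round game with $\check n=3$ that has no natural subgame-perfect equilibrium. It satisfies Assumptions 1–5, its profits are monotone, and its entrants have type 1 and pay positive costs that do not depend on the market structure.*

*Proof.* Let $\check k=4$, and let each firm advance by one type per period until it reaches type 4. Use a clock with states $0,\dots,4$. A type $k$ firm earns

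$$s_c\,(8+k-\text{sum of its rivals' types}),$$

where $s_2=1$, $s_3=10$, and $s_c=0$ otherwise. The factor in parentheses is at least 1.

Entry costs $76.5$ in state 1, $35$ in state 2, and $200$ otherwise. The continuation cost is uniform on $(94,96)$ in state 0 and on $(0,0.1)$ in all other states.

Consider any subgame-perfect equilibrium. All firms leave in state 3, because no profits remain. All firms stay in states 1 and 2, because next period's profit is at least 1.

*Entry in state 2.* An entrant that makes the market $\langle4,1,1\rangle$ earns $10(10-6)=40$. Hence two firms enter $\langle4\rangle$. An entrant into $\langle3,2\rangle$, $\langle4,2\rangle$, or $\langle4,3\rangle$ earns at most $30$, so none enters.

*Entry in state 1.* A third firm entering $\langle2,1\rangle$, $\langle3,1\rangle$, or $\langle3,2\rangle$ earns at most $5+40$ and stays out. A firm entering $\langle2\rangle$ earns $7+70=77$, less continuation costs below $0.2$, and so it enters. A firm entering $\langle3\rangle$ earns $6+70=76$ and stays out.

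The markets that survive state 0 therefore develop as follows.

| Survivors of state 0 | After entry in state 1 | After entry in state 2 | Survivors' profits in states 2 and 3 |
|---|---|---|---|
| $\langle1\rangle$ | $\langle2,1\rangle$ | $\langle3,2\rangle$ | $9+90=99$ |
| $\langle2\rangle$ | $\langle3\rangle$ | $\langle4,1,1\rangle$ | $12+80=92$ |
| $\langle2,1\rangle$ | $\langle3,2\rangle$ | $\langle4,3\rangle$ | $89$ for type 2 and $87$ for type 1 |

Post-survival values fall short of these totals by less than $0.2$.

Now consider the survival decision in $\langle2,1\rangle$ in state 0. The type 2 firm is worth less than $94$ whatever its rival does, so it leaves. The type 1 firm is then worth more than $96$, so it stays. This violates Definition 1(ii). ∎

Here the weak monopolist attracts one early rival, which later deters two entrants. The strong monopolist deters the early rival and so faces both later ones.

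With rounds and a small positive $\eta$, these primitives have an essentially unique natural equilibrium. The type 2 firm waits for the type 1 firm to leave and then leaves itself. The type 1 firm cannot inherit the market by staying, because a round with no exit ends the stage with both firms active. The change of timing thus has real consequences with three firms, although at $\eta=0$ it leaves ACY's duopoly outcome intact.

### 5.2 Other Technology Dynamics

**Theorem 5 (Necessity of Monotone Likelihood Ratios).** *Consider the game with rounds.*

*(a) Let $\check n\ge2$, and let $\Pi$ violate Assumption 2. Then the other primitives can be chosen to satisfy Assumptions 1, 4, and 5, with $\eta>0$, so that no natural subgame-perfect equilibrium exists.*

*(b) With $\check n=3$ and $\eta>0$, nonexistence can occur even if Assumptions 1 and 3–5 hold, profits and entry costs are monotone, and the rows of $\Pi$ increase in first-order stochastic dominance.*

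*Proof.* (a) Take $h>l$ and $i>j$ such that $\rho_h=\Pi_{hi}\Pi_{lj}$ is less than $\rho_l=\Pi_{hj}\Pi_{li}$. Let there be one persistent state and no entry. Let the type $i$ firm in $\langle i,j\rangle$ earn 1, and set all other profits to zero. Take $\eta=\beta^2$, and let $\kappa$ be uniform on the middle third of $[\beta\rho_h,\beta\rho_l]$.

As $\beta\to0$, $\check v=O(\beta)$. In any equilibrium, the post-survival values in $\langle h,l\rangle$ are therefore $\beta\rho_h+O(\beta^2)$ for the leader and $\beta\rho_l+O(\beta^2)$ for the laggard. For small $\beta>0$, $\kappa$ lies strictly between them. By Lemma 1, both firms stay in a natural equilibrium. The leader then makes a loss that it could avoid by leaving, a contradiction.

(b) Let $\check k=3$. Types 1 and 2 each jump to type 3 with probability $1/2$ and otherwise stay in place. These rows are stochastically increasing.

Use a clock with states $0,\dots,3$. Profits accrue only in state 2. They equal 9 for a type 3 firm with at most one rival and 1 for every other firm. Entrants have type 1. Entry costs $1/2$ in state 1 if the incumbents' types sum to at most 4, and it is prohibitively expensive otherwise. The continuation cost is uniform on $(4.4,4.6)$ in state 0 and on $(0,\delta)$ afterward. Set $\eta=\delta$, with $\delta$ small.

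Suppose that a natural equilibrium exists. In state 1, all post-survival values are at least 1. So nobody leaves, by Lemma 1, and entry occurs whenever it costs $1/2$.

Start from the survivors $\langle2,1\rangle$ in state 0. A third firm stays out exactly when the type 1 firm jumps at once. That firm therefore earns 9 with probability $1/2$, and the type 2 firm does so with probability $\frac12\cdot\frac34=\frac38$. Their post-survival values are $5+O(\delta)$ and $4+O(\delta)$, respectively. Again $\kappa$ lies between them, and Lemma 1 makes the leader stay at a loss. ∎

Theorems 1 and 5(a) together characterize the upper-triangular matrices $\Pi$ for which a natural equilibrium exists under all admissible payoffs. For any $\check n\ge2$, they are exactly those with monotone likelihood ratios.

## 6 Conclusion

Entry deterrence can make an additional rival valuable and a better technology costly. With three firms and one survival decision per period, this can eliminate natural equilibria. When firms can respond to exits, these comparisons across market structures no longer matter. Under Assumptions 1–5, with positive entry costs and any positive windfall, the game has an essentially unique natural equilibrium for any finite number of firms, and FBI computes it.

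Naturality remains a selection among equilibria, and the number of states still grows quickly when both firms and types are numerous. Entrants choose their technologies, but incumbents do not control their rates of progress. If they did, a laggard's value would depend on a leader's decision in the same market, and the order of the blocks would break down. Uniqueness with such investment is left open.

## Appendix: Proofs of the Lemmas

**Proof of Lemma 1.** Let $a$ be the laggards' common equilibrium probability of staying. A firm that stays while another leaves gets at least $\eta>0$, because it can leave in the next round.

(a) If $a>0$, leaders stay by Definition 1(ii). If $a=0$, an exit is certain, so leaders strictly prefer to stay.

(b) By (a), a laggard that stays gets $V-\kappa$ with probability $a^{n-1}$ and at least $\eta$ otherwise. If $V>\kappa$, staying is strictly best. Then $a=1$, and the value is $V-\kappa$.

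Now let $V\le\kappa$. If $a<1$, leaving is optimal, and the value is zero. If $a=1$, the value is $V-\kappa$. It cannot be negative, so it is again zero.

(c) The case $f_0>\kappa$ is covered by (b). Let $f_0<\kappa$. Then $a\ne1$. A lone laggard strictly prefers to leave, and $P\equiv0$ in that case.

If $n\ge2$, then $a\ne0$, since staying would otherwise yield at least $\eta$. So $0<a<1$, and staying must yield zero. A laggard that outlasts $j$ others is still a laggard, and (b) gives it $[f_j-\kappa]^+$ in the next round. Its payoff from staying is therefore (8). Setting (8) to zero and dividing by $a^{n-1}$ gives $P((1-a)/a)=\kappa-f_0$. ∎

**Proof of Lemma 2.** Note first that $p\ge q$ implies $p\succeq q$.

(a) We have $H_l(p)\ge H_k(p)$, and the two differ at type $l$.

(b) $H_j(p)$ has more firms than $m$ at type $j$ and at least as many at each higher type.

(c) If no firm advances, the claims are immediate. Otherwise, let $i$ be the highest type reached by an advancing firm. Then $m'$ agrees with $m$ above $i$ and has more firms at $i$. Hence $m'\succ m\succeq H_k(m)$.

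If $i\ge k'$, the same comparison gives $H_{k'}(m')\succ m\succeq H_k(m)$. If $i<k'$, the firm itself did not advance, and $H_{k'}(m')=H_k(m)$. Finally, $H_{k'}(p)\ge H_{k'}(m')$. ∎

**Proof of Lemma 3.** Let $F=\max|f|$. We first show that $a^n\kappa\le2F+\eta$. This is clear if $a=0$. If $a=1$, then $\kappa\le F$. Otherwise (8) is zero, so $a^{n-1}(\kappa-f_0)\le\eta+F$, and the bound follows. Induction in (3) and (4) now gives

$$|W^f(k,m,y)|\le|m|\,(3F+2\eta). \tag{10}$$

For (7), let $d=\|f-g\|_u$. We claim that whenever $H_k(p)\succeq u$,

$$|W^f(k,p,y)-W^g(k,p,y)|\le d\,\mathbf 1\{H_k(p)=u\}. \tag{11}$$

For laggards, this follows from (3). For leaders, $a$ depends only on entries in blocks above $H_k(p)$, by Lemma 2(a). So it is the same for $f$ and $g$. The weights in (4) are nonnegative and sum to one, and the leader has head $H_k(p)$ in every term. Induction on $|p|$ gives (11).

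Take a state in block $u$. By Lemma 2(c), $M'\succeq u$. By Lemma 2(b) and (11), the value of an entrant that joins $M'$ is the same under $f$ and $g$, whichever other firms enter. Downward induction in (5) therefore gives $\mu^f(M',Y')=\mu^g(M',Y')$.

By Lemma 2(c), (11) applies to the firm in this common post-entry market. Taking expectations in (6) gives (7). ∎

**Proof of Lemma 4.** (a) An array has finitely many entries, so $\kappa(c,Z)$ almost surely avoids them.

Under Assumption 5(a), the same holds for $\kappa+\varphi$. An entrant is then always a laggard, and its payoff is $[f(1,p,c)-\kappa]^+-\varphi$, where $p$ is the post-entry market. If $\varphi>0$, this vanishes only when $f(1,p,c)=\kappa+\varphi$, which regularity excludes.

Under Assumption 5(b), note that for fixed $k$, $p$, and $c$, $W^f(k,p,y)$ is a Borel function of $\kappa(y)$. There are finitely many post-entry markets. A tie therefore requires a difference of two finite entry costs to equal one of finitely many Borel functions of $\kappa$. This has probability zero. Since staying out has a finite payoff, the best choice is unique at regular $y$.

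(b) Fix a regular $y$. We first show that the probabilities in (2) converge. If $f_0>\kappa$, they eventually equal one.

If $f_0<\kappa$, set $x^*=\infty$ when $P\equiv0$, so that $a=1/(1+x^*)$ in either case. We have $P(x)<\kappa-f_0$ for $0\le x<x^*$, and $P(x)>\kappa-f_0$ for $x>x^*$. For fixed $x$, each strict inequality also holds for all large $r$. Hence $x_r^*\to x^*$ and $a_r\to a$. The round values then converge by (3) and (4).

Next, downward induction on $|m|$ shows that the entry choices eventually equal their limiting counterparts. Options whose costs tend to infinity are eventually never chosen. Under Assumption 5(a), a firm then enters exactly when $f_r(1,p,c)>\kappa+\varphi_r$, and regularity excludes equality in the limit. Under Assumption 5(b), payoffs converge and the limiting best choice is unique.

Dominated convergence, with the bound (10), gives $T_r(f_r)\to T(f)$. ∎

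**Proof of Lemma 5.** This is the fiber contraction argument of Hirsch and Pugh (1970). Let $f_r=T^r(f)$, and suppose that $f_r\to w_S$ on all blocks above $u$. Let $g_r$ equal $f_r$ on those blocks and $w_S$ elsewhere. By (7),

$$\|f_{r+1}-w_S\|_u\le\beta\|f_r-w_S\|_u+\|T(g_r)-T(w_S)\|_u.$$

The last term vanishes by Lemma 4(b). Since $\beta<1$, $\|f_r-w_S\|_u\to0$. Induction over the blocks completes the proof. ∎

**Proof of Lemma 6.** We prove the claims about $W^f$ by induction on $|m|$, suppressing $c$ and $y$. Laggards' values are nonnegative by (3). Two leaders' values are ordered because (4) averages ordered terms with the same weights. It remains to compare a leader of type $h$ with a laggard of type $l$.

If $a=1$, then $W^f(h,m)=f(h,m)-\kappa\ge f(l,m)-\kappa=W^f(l,m)$.

If $a<1$, then $W^f(l,m)=0$, and we must show that $W^f(h,m)\ge0$. For $a=0$, it equals $\eta+W^f(h,m-ne_l)\ge0$. For $0<a<1$, let $x=(1-a)/a$. Then

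$$\begin{aligned}
a^{-n}W^f(h,m)&=f(h,m)-\kappa+\sum_{j=1}^{n}\binom nj\bigl(\eta+W^f(h,m-je_l)\bigr)x^j\\
&\ge f(l,m)-\kappa+\sum_{j=1}^{n-1}\binom{n-1}{j}\bigl(\eta+W^f(l,m-je_l)\bigr)x^j\\
&=f(l,m)-\kappa+P(x)=0.
\end{aligned}$$

The inequality uses the ranking of $f$, the induction hypothesis, and $\binom nj\ge\binom{n-1}{j}$.

We turn to $T(f)$, which is nonnegative because $\pi$ and $W^f$ are. Take two firms in $m$ with types $h>k$. Condition on $Y'$ and on the structure $q$ formed by all other firms' new types. Set $p_{ij}=q+e_i+e_j$ and

$$G(i,p)=\pi(i,p,Y')+W^f\bigl(i,\mu^f(p,Y'),Y'\bigr).$$

Assumption 1 and the first part of the proof give $G(i,p_{ij})\ge G(j,p_{ij})$ for $i>j$.

The two firms' new types are $(i,j)$ with probability $\Pi_{hi}\Pi_{kj}$. The draws $(i,j)$ and $(j,i)$ produce the same market structure, and hence the same entry. Pairing them gives

$$T(f)(h,m,c)-T(f)(k,m,c)=\beta\,\mathbb E\Biggl[\sum_{i>j}\bigl(\Pi_{hi}\Pi_{kj}-\Pi_{hj}\Pi_{ki}\bigr)\bigl(G(i,p_{ij})-G(j,p_{ij})\bigr)\Biggm|m,c\Biggr].$$

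By Assumption 2, every term is nonnegative. ∎
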